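\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tth}{\widetilde{\theta}_T}
\newcommand{\tal}{\widetilde{\alpha}_T}
\newcommand{\tmu}{\widetilde{\mu}_T}
\newcommand{\law}{\overset{Law}{\longrightarrow}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the limit theorems for drift estimators\\[3pt]
in a non-ergodic Gaussian Vasicek-type model}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $dX_t=\theta(\mu+X_t)dt+dG_t$, $X_0=0$, where $\theta>0$,
$\mu\in\R$ and $G$ is a centered Gaussian process. Under conditions
on the covariance of $G$, K.~Es-Sebaiy and M.~Es.Sebaiy obtained the
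strong consistency and the joint limit law of least squares-type
estimators of $\theta$, $\mu$ and $\alpha=\theta\mu$. We deduce both
results from one deterministic lemma, whose proof is elementary
calculus and a $2\times2$ linear system. Our hypotheses are theirs,
together with the condition $\lim e^{-\theta T}X_T\neq0$ almost
surely. They use this condition tacitly, and we show that it is
necessary for strong consistency. We also check the hypotheses for
fractional, subfractional and bifractional Brownian motions.
\end{abstract}

\noindent{\bf Key words:} Vasicek-type model; Least squares; Strong
consistency; Joint limit law.\\
{\bf AMS Classification Numbers:} 60G15; 60G22; 62F12; 62M09.

\section{Introduction}

Throughout, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and
$G=\{G_t,t\geq0\}$ is a centered Gaussian process with the following
property.
\begin{itemize}
\item[$(\mathcal{A}_1)$] $G_0=0$ and, for some $c>0$ and
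$\gamma\in(0,1)$,
\[\|G_t-G_s\|^2\leq c\,|t-s|^{2\gamma},\qquad s,t\geq0.\]
\end{itemize}
We use the Kolmogorov--Chentsov theorem in this form: a centered
Gaussian process $V$ on an interval, with
$\|V_t-V_s\|\leq C|t-s|^{\kappa}$ for some $C,\kappa>0$, has a
continuous modification (\cite[Theorem 2.2.8]{KS}, applied to a moment
of order greater than $1/\kappa$). In particular, we take $G$
continuous.

Given $\theta>0$ and $\mu\in\R$, put $\alpha:=\theta\mu$. The
non-ergodic Vasicek-type process is the continuous solution of
\begin{equation}\label{model}
X_t=\alpha t+\theta\int_0^tX_s\,ds+G_t,\qquad t\geq0.
\end{equation}
Write $\Sigma_T:=\int_0^TX_t\,dt$ and $Q_T:=\int_0^TX_t^2\,dt$. The
estimators considered by Es-Sebaiy and Es.Sebaiy \cite{EE} are
\begin{equation}\label{est}
\tth=\frac{\frac12TX_T^2-X_T\Sigma_T}{TQ_T-\Sigma_T^2},\qquad
\tal=\frac{X_TQ_T-\frac12X_T^2\Sigma_T}{TQ_T-\Sigma_T^2},\qquad
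\tmu=\frac{\tal}{\tth}.
\end{equation}
(A ratio with denominator zero is given the value $0$.) Their behavior
is governed by the Gaussian variables
\begin{equation}\label{xi}
\zeta_\infty:=\theta\int_0^\infty e^{-\theta s}G_s\,ds,\qquad
\xi:=\mu+\zeta_\infty,
\end{equation}
which are well defined because $\|G_s\|\leq\sqrt c\,s^\gamma$. As we
shall see, $\xi$ is the limit of $e^{-\theta T}X_T$. We require that
it does not vanish:
\begin{itemize}
\item[$(\mathcal{A}_0)$] $\xi\neq0$ almost surely; equivalently,
$\mu\neq0$ or $E(\zeta_\infty^2)>0$.
\end{itemize}
This condition is not listed in \cite{EE}, but the proofs and the
limit law given there divide by $\xi$. Stating it loses nothing.
Whenever it fails, that limit law is undefined and $\tth$ is not
strongly consistent (Remark \ref{necessary}).

The purpose of this note is to give a short proof of the main results
of \cite{EE}, namely its Theorems 3.1 and 3.2, which carry the same
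numbers here. The first says that the three estimators are strongly
consistent under $(\mathcal{A}_0)$ and $(\mathcal{A}_1)$. The second
says that, under the further covariance conditions
$(\mathcal{A}_2)$--$(\mathcal{A}_4)$ of Section \ref{sect-law}, $\tth$
has a Cauchy-type limit law while $\tmu$ and $\tal$ are asymptotically
normal, and that the convergence is joint under one more condition
$(\mathcal{A}_5)$.

We first review earlier work. The model without intercept was treated
in \cite{BEO} for fractional Brownian motion with $H>\frac12$, and in
\cite{EEO} for general Gaussian noise. For $H>\frac12$, an unknown
constant intercept was considered in \cite{XY} and a periodic one in
\cite{SW}. Self-similar Gaussian noise of index greater than $\frac12$
was studied in \cite{Yu}. After \cite{EE}, further particular noises
were examined in \cite{MRD} and in \cite{CGL}, where the reader is
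referred to \cite{EE} for the proof of the general theorem.

That proof is the only one we know in this generality. It rests on
five lemmas, parts of which are imported from \cite{EEO}. Ours needs
two, for the following reasons.
\begin{itemize}
\item The single estimate $X_t=\xi e^{\theta t}+O(1+t)$, inserted in
the chain rule for $(X-G)^2$, replaces the list of limits and the long
exact decomposition in \cite[Lemmas 2.1, 2.3 and 3.1]{EE}. The normal
equations then give the errors of all three estimators at once, so
consistency needs no computation of its own.
\item The only almost sure growth bound needed is $G_T=o(T)$. By time
inversion, it follows from the continuity theorem already used to
define the model. This replaces the Garsia--Rodemich--Rumsey and
Borel--Cantelli argument of \cite[Lemma 2.2]{EE}.
\item The limit law is read from one $3\times3$ covariance matrix. We
do not need convergence jointly with an arbitrary functional of $G$
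\cite[Lemma 3.2]{EE}, or the approximation argument from \cite{EN}
behind it.
\end{itemize}

The ingredients have precedents. Approximating an explosive solution
by a random multiple of an exponential is classical for
autoregressions; see Anderson \cite{And}. Centering the normal
equations at the true parameter is standard, and is done in
\cite[Proposition 3.1]{SW}. An identity equivalent to our chain rule
is the first step in the proofs of \cite[Lemma 2.3]{EEO} and
\cite[Lemma 3.1]{EE}. Time inversion is a textbook way to prove the
law of large numbers for Brownian motion. A pathwise consistency proof
under sublinear growth of the noise, for a different equation, appears
in \cite[Theorem 5]{MRY}. Our contribution is the shorter argument
obtained by combining these ideas.

Section \ref{sect-aux} contains the two lemmas and Section
\ref{sect-asymp} the two theorems. Section \ref{sect-app}, on which
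their proofs do not depend, verifies the hypotheses in the three
examples of \cite{EE}.

\section{Notation and auxiliary results}\label{sect-aux}

Set
\begin{equation}\label{U}
U_T:=G_T-\theta\int_0^Te^{-\theta(T-t)}G_t\,dt.
\end{equation}
By integration by parts, this is the variable
$e^{-\theta T}\int_0^Te^{\theta t}dG_t$ of \cite{EE}. We work only
with (\ref{U}), so no theory of integration with respect to $G$ is
needed.

\begin{lemma}\label{lln}
Under $(\mathcal{A}_1)$, $G_T/T\to0$ almost surely as $T\to\infty$.
\end{lemma}

\begin{proof}
Let $V_0:=0$ and $V_u:=uG_{1/u}$ for $0<u\leq1$, and let
$\kappa:=\min(\gamma,1-\gamma)$. For $0<u<v\leq1$ and $h:=v-u$,
\[
\|V_v-V_u\|\leq u\|G_{1/u}-G_{1/v}\|+h\|G_{1/v}\|
\leq\sqrt c\left[u^{1-\gamma}\Big(\frac hv\Big)^{\gamma}
+v^{1-\gamma}\,\frac hv\right]\leq2\sqrt c\,h^\kappa,
\]
since each term in the bracket is at most $v^\kappa(h/v)^\kappa$. The
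bound also holds for $u=0$, because
$\|V_v\|\leq\sqrt c\,v^{1-\gamma}$. Hence $V$ has a continuous
modification on $[0,1]$. As $V$ is itself continuous on $(0,1]$, the
two processes are indistinguishable. Thus $G_T/T=V_{1/T}\to0$ almost
surely.
\end{proof}

The next lemma concerns a single path. The symbols $o$ and $O$ refer
to $T\to\infty$, and the constants may depend on the path.

\begin{lemma}\label{key}
Let $G$ be any continuous function with $G_0=0$ and $G_T=o(T)$, and
suppose that $\xi\neq0$. Then $U_T=o(T)$, the denominators in
(\ref{est}) are positive for large $T$, and
\begin{align}
e^{\theta T}(\tth-\theta)&=\Big(\frac{2\theta}{\xi}+o(1)\Big)U_T+o(1),
\label{e-theta}\\
T(\tal-\alpha)&=G_T+O(1+|U_T|),\label{e-alpha}\\
T\,\tth\,(\tmu-\mu)&=G_T+O(1+|U_T|).\label{e-mu}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{U}), $|U_T|\leq2\sup_{t\leq T}|G_t|=o(T)$.

By (\ref{model}), the function $Y:=X-G$ is of class $C^1$, with
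$Y_0=0$ and $Y'=\alpha+\theta X=\theta Y+\theta(\mu+G)$. Therefore
\[
Y_t=\theta e^{\theta t}\int_0^te^{-\theta s}(\mu+G_s)\,ds
=\xi e^{\theta t}-\theta\int_0^\infty e^{-\theta u}(\mu+G_{t+u})\,du.
\]
Since $G_t/(1+t)$ is bounded, there is a constant $C$ such that
\begin{equation}\label{approx}
|X_t-\xi e^{\theta t}|\leq C(1+t),\qquad t\geq0.
\end{equation}
In particular,
\[
m_T:=e^{-\theta T}\Sigma_T\longrightarrow\frac{\xi}{\theta},\qquad
q_T:=e^{-2\theta T}Q_T\longrightarrow\frac{\xi^2}{2\theta}>0.
\]
The chain rule $\frac12Y_T^2=\int_0^TY_t(\alpha+\theta X_t)\,dt$ can
be rearranged as
\begin{align}
\tfrac12X_T^2-\alpha\Sigma_T-\theta Q_T
&=X_TG_T-\tfrac12G_T^2-\int_0^TG_t(\alpha+\theta X_t)\,dt\nonumber\\
&=\xi e^{\theta T}U_T+O(T^3).\label{chain}
\end{align}
In the second line we replaced $X_t$ by $\xi e^{\theta t}$, using
(\ref{approx}).

For large $T$ we have
$TQ_T-\Sigma_T^2=Te^{2\theta T}(q_T-m_T^2/T)>0$, and (\ref{est}) is
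Cramer's rule for the normal equations
\[
T\tal+\Sigma_T\tth=X_T,\qquad \Sigma_T\tal+Q_T\tth=\tfrac12X_T^2.
\]
Put $a_T:=T(\tal-\alpha)$ and $b_T:=e^{\theta T}(\tth-\theta)$. By
(\ref{model}) and (\ref{chain}), these equations become
\begin{equation}\label{system}
a_T+m_Tb_T=G_T,\qquad \frac{m_T}{T}\,a_T+q_Tb_T=\xi U_T+o(1).
\end{equation}
Eliminating $a_T$ and using $G_T/T\to0$, we get
\[
\Big(q_T-\frac{m_T^2}{T}\Big)b_T=\xi U_T+o(1),
\]
which gives (\ref{e-theta}). In particular $b_T=O(1+|U_T|)=o(T)$, so
$\tth>0$ for large $T$. Now (\ref{e-alpha}) follows from the first
equation in (\ref{system}), and (\ref{e-mu}) from
$T\tth(\tmu-\mu)=a_T-\mu Te^{-\theta T}b_T$.
\end{proof}

\section{Asymptotic behavior of the estimators}\label{sect-asymp}

Under $(\mathcal{A}_0)$ and $(\mathcal{A}_1)$, Lemma \ref{lln} shows
that Lemma \ref{key} applies to almost every path of $G$. Both
theorems follow from this.

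\subsection{Strong consistency}

\begin{theorem}\label{thm-cons}
Under $(\mathcal{A}_0)$ and $(\mathcal{A}_1)$,
\[(\tth,\tmu,\tal)\longrightarrow(\theta,\mu,\alpha)
\quad\mbox{almost surely as }T\to\infty.\]
\end{theorem}

\begin{proof}
Almost surely, the right-hand sides of (\ref{e-theta})--(\ref{e-mu})
are $o(T)$. This gives in turn $\tth\to\theta>0$, $\tal\to\alpha$ and
$\tmu\to\mu$.
\end{proof}

\begin{remark}\label{necessary}
Under $(\mathcal{A}_1)$, condition $(\mathcal{A}_0)$ is also
necessary. If it fails, then $\xi=0$ almost surely, because $\xi$ is
Gaussian. The proof of (\ref{approx}) did not use $\xi\neq0$, so
$D_T:=Q_T-\Sigma_T^2/T$ satisfies $0\leq D_T\leq Q_T=O(T^3)$ almost
surely. On a path where $\tth\to\theta$, we would have, for all large
$T$, $D_T>0$ and
\[
\frac{dD_T}{dT}=\Big(X_T-\frac{\Sigma_T}{T}\Big)^2
\geq X_T^2-\frac{2X_T\Sigma_T}{T}=2\tth D_T\geq\theta D_T.
\]
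Then $D_T$ would grow exponentially. Hence $P(\tth\to\theta)=0$.
\end{remark}

\subsection{Asymptotic distribution}\label{sect-law}

The remaining hypotheses of \cite{EE} read as follows, all limits
being taken as $T\to\infty$.
\begin{itemize}
\item[$(\mathcal{A}_2)$] For some $\eta\in(0,1)$ and $\lambda_G>0$,
the variable $W_T:=G_T/T^\eta$ satisfies $E(W_T^2)\to\lambda_G^2$.
\item[$(\mathcal{A}_3)$] For some $\sigma_G>0$,
$E(U_T^2)\to\sigma_G^2$.
\item[$(\mathcal{A}_4)$] $E(G_sU_T)\to0$ for each $s\geq0$.
\item[$(\mathcal{A}_5)$] $E(G_sW_T)\to0$ for each $s\geq0$, and
$E(W_TU_T)\to0$.
\end{itemize}

\begin{theorem}\label{thm-law}
Let $N_1,N_2$ be standard normal variables such that $N_1$, $N_2$ and
$G$ are independent. Under $(\mathcal{A}_0)$--$(\mathcal{A}_4)$, as
$T\to\infty$,
\begin{gather*}
e^{\theta T}(\tth-\theta)\law
\frac{2\theta\sigma_GN_2}{\mu+\zeta_\infty},\\
T^{1-\eta}(\tmu-\mu)\law\frac{\lambda_G}{\theta}N_1,\qquad
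T^{1-\eta}(\tal-\alpha)\law\lambda_GN_1.
\end{gather*}
If $(\mathcal{A}_5)$ holds too, then
\begin{equation}\label{joint}
\Big(e^{\theta T}(\tth-\theta),\,T^{1-\eta}(\tmu-\mu),\,
T^{1-\eta}(\tal-\alpha)\Big)\law
\Big(\frac{2\theta\sigma_GN_2}{\mu+\zeta_\infty},\,
\frac{\lambda_G}{\theta}N_1,\,\lambda_GN_1\Big).
\end{equation}
In particular, (\ref{joint}) gives the joint limit laws for
$(\tth,\tmu)$ and for $(\tth,\tal)$.
\end{theorem}

\begin{proof}
By Lemma \ref{key} and $\tth\to\theta$, the left-hand side of
(\ref{joint}) equals
\begin{equation}\label{reduce}
\Big(\frac{2\theta U_T}{\xi},\,\frac{W_T}{\theta},\,W_T\Big)+\rho_T,
\qquad\mbox{where }\ \frac{|\rho_T|}{1+|U_T|+|W_T|}\to0
\ \mbox{ almost surely.}
\end{equation}
By $(\mathcal{A}_2)$ and $(\mathcal{A}_3)$, $\|U_T\|$ and $\|W_T\|$
are bounded for large $T$. Hence $\rho_T\to0$ in probability.

The vector $(\zeta_\infty,U_T,W_T)$ is centered Gaussian, since its
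entries lie in the closed linear span of $G$ in $L^2(\Omega)$. Its
convergence in law therefore reduces to that of its covariances. We
have $|E(G_sU_T)|\leq\sqrt c\,s^\gamma\|U_T\|$, so Fubini's theorem,
$(\mathcal{A}_4)$ and dominated convergence give
\[
E(\zeta_\infty U_T)=\theta\int_0^\infty e^{-\theta s}E(G_sU_T)\,ds
\longrightarrow0.
\]
Thus, under $(\mathcal{A}_0)$--$(\mathcal{A}_4)$,
\[(\xi,U_T)\law(\xi,\sigma_GN_2)\qquad\mbox{and}\qquad
W_T\law\lambda_GN_1.\]
Under $(\mathcal{A}_5)$, the same computation gives
$E(\zeta_\infty W_T)\to0$, and $E(W_TU_T)\to0$ by assumption, so that
\[(\xi,U_T,W_T)\law(\xi,\sigma_GN_2,\lambda_GN_1).\]
Since $P(\xi=0)=0$, all the assertions follow from (\ref{reduce}) by
the continuous mapping theorem and Slutsky's lemma.
\end{proof}

\begin{remark}
Conditions $(\mathcal{A}_1)$--$(\mathcal{A}_5)$ do not imply
$(\mathcal{A}_0)$. Take $\mu=0$, a standard Brownian motion $B$, and
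\[
G_t:=B_t-2(1-e^{-\theta t})\beta,\qquad
\beta:=\theta\int_0^\infty e^{-\theta s}B_s\,ds.
\]
Then $\zeta_\infty=\beta-\beta=0$. On the other hand, $G$ inherits
$(\mathcal{A}_1)$--$(\mathcal{A}_5)$ from $B$, with
$\gamma=\eta=\frac12$ (see Section \ref{sect-fbm}). Indeed,
$1-e^{-\theta t}$ is bounded and Lipschitz, the added term changes
$U_T$ and $W_T$ by $o(1)$ in $L^2(\Omega)$, and the covariances of
$\beta$ with the variables $U_T$ and $W_T$ built from $B$ tend to $0$,
as in the proof above.
\end{remark}

\section{Applications to Gaussian Vasicek processes}\label{sect-app}

The three examples of \cite{EE} can be handled together. As in
\cite{EEO,CGL}, we split the covariance into a smooth part and a
multiple of $|t-s|^{2\gamma}$.

\begin{lemma}\label{examples}
Let $G$ be a centered Gaussian process with covariance
\[R(s,t)=\varphi(s,t)-\tfrac k2|t-s|^{2\gamma},\qquad
k>0,\quad\gamma\in(0,1),\]
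where $\varphi$ is continuous on $[0,\infty)^2$, of class $C^2$ on
$(0,\infty)^2$ and homogeneous of degree $2\gamma$. Suppose that
$R\geq0$, $R(1,1)>0$ and, for each $s>0$,
\begin{equation}\label{decay}
\partial_tR(s,t)=o(t^{\gamma-1})\quad\mbox{as }t\to\infty.
\end{equation}
Then $(\mathcal{A}_0)$--$(\mathcal{A}_5)$ hold for all $\theta>0$ and
$\mu\in\R$, with
\[\eta=\gamma,\qquad\lambda_G^2=R(1,1),\qquad
\sigma_G^2=\frac{k\gamma\Gamma(2\gamma)}{\theta^{2\gamma}}.\]
\end{lemma}

\begin{proof}
The function $\psi(x):=\varphi(1,1)-2\varphi(x,1)+\varphi(x,x)$ is
bounded on $[0,1]$ and equals
$\int_x^1\!\int_x^1\partial_1\partial_2\varphi$ for $x>0$. So
$|\psi(x)|\leq C(1-x)^2\leq C(1-x)^{2\gamma}$. Since $R(0,0)=0$ and
$\|G_t-G_s\|^2=t^{2\gamma}\psi(s/t)+k(t-s)^{2\gamma}$ for $s<t$, we
obtain $(\mathcal{A}_1)$. Homogeneity gives $(\mathcal{A}_2)$. Next,
\[E(\zeta_\infty^2)=\theta^2\int_0^\infty\!\!\int_0^\infty
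e^{-\theta(s+t)}R(s,t)\,ds\,dt>0,\]
which gives $(\mathcal{A}_0)$. Integrating (\ref{decay}) yields
$R(s,T)=o(T^\gamma)$, the first half of $(\mathcal{A}_5)$.

Now put $\Delta_T(u):=G_T-G_{(T-u)^+}$. Then
$U_T=\theta\int_0^\infty e^{-\theta u}\Delta_T(u)\,du$ and
$\|\Delta_T(u)\|\leq\sqrt c\,u^\gamma$. The derivatives of $\varphi$
of order $j=1,2$ are homogeneous of degree $2\gamma-j$. Together with
(\ref{decay}), this shows that for fixed $s,u,v$, as $T\to\infty$,
\begin{align*}
E[\Delta_T(u)\Delta_T(v)]
&=\tfrac k2\big(u^{2\gamma}+v^{2\gamma}-|u-v|^{2\gamma}\big)
+O(T^{2\gamma-2}),\\
E[G_s\Delta_T(u)]&=R(s,T)-R(s,T-u)\longrightarrow0,\\
E[W_T\Delta_T(u)]
&=T^{-\gamma}\big(\tfrac k2u^{2\gamma}+O(T^{2\gamma-1})\big)
\longrightarrow0.
\end{align*}
By dominated convergence, these three lines give $(\mathcal{A}_3)$,
$(\mathcal{A}_4)$ and the second half of $(\mathcal{A}_5)$. To compute
$\sigma_G^2$, recall that if $\tau,\tau'$ are independent exponential
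variables of rate $\theta$, then $|\tau-\tau'|$ has the law of $\tau$.
Hence $\sigma_G^2=\frac k2E(\tau^{2\gamma})
=k\gamma\Gamma(2\gamma)\theta^{-2\gamma}$.
\end{proof}

\subsection{Fractional Vasicek process}\label{sect-fbm}

For $H\in(0,1)$, let $R(s,t)=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$. Here
$\gamma=H$, $k=1$, $R\geq0$ and $\partial_tR(s,t)=O(t^{2H-2})$. So
Theorems \ref{thm-cons} and \ref{thm-law} apply, with
\[\eta=H,\qquad\lambda_G^2=1,\qquad
\sigma_G^2=H\Gamma(2H)\theta^{-2H}.\]

\subsection{Subfractional Vasicek process}

For $H\in(0,1)$, let
$R(s,t)=s^{2H}+t^{2H}-\frac12\big((s+t)^{2H}+|t-s|^{2H}\big)$. Again
$\gamma=H$, $k=1$ and $\partial_tR(s,t)=O(t^{2H-2})$. By concavity of
$x\mapsto x^H$,
\[\tfrac12\big((s+t)^{2H}+|t-s|^{2H}\big)\leq(s^2+t^2)^H
\leq s^{2H}+t^{2H},\]
so $R\geq0$. Both theorems apply, with
\[\eta=H,\qquad\lambda_G^2=2-2^{2H-1},\qquad
\sigma_G^2=H\Gamma(2H)\theta^{-2H}.\]

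\subsection{Bifractional Vasicek process}

For $H\in(0,1)$ and $K\in(0,1]$, let
$R(s,t)=2^{-K}\big((s^{2H}+t^{2H})^K-|t-s|^{2HK}\big)$. Here
$\gamma=HK$, $k=2^{1-K}$ and $R\geq0$. For $t>s$,
\[
\partial_tR(s,t)=k\gamma t^{2\gamma-1}
\Big[\big(1+(s/t)^{2H}\big)^{K-1}-(1-s/t)^{2\gamma-1}\Big].
\]
The bracket is $O(t^{-\min(2H,1)})$ and $\gamma<\min(2H,1)$, so
(\ref{decay}) holds. Both theorems apply, with
\[\eta=HK,\qquad\lambda_G^2=1,\qquad
\sigma_G^2=2^{1-K}HK\,\Gamma(2HK)\theta^{-2HK}.\]
The factor $2^{1-K}$ is missing from the value of $\sigma_G^2$ in the
arXiv versions of \cite{EEO,EE}.

\end{document}
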